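# When Sampled-Data Consensus over Random Networks Has a Critical Sampling Interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies sampled-data consensus of single integrators on a directed graph with a spanning tree. The links have unit weights and follow mutually independent stationary Markov chains, with failure rate $p\in(0,1)$ and recovery rate $q\in(0,1)$. For each $r\ge1$, we prove that $r$th-moment consensus has a critical sampling interval on every such graph if and only if the links are memoryless, that is, $p+q=1$. This extends the mean-square threshold theorem of Wu, Meng, Yang, Shi and Johansson for independent networks and disproves its Markovian version. With or without memory, we locate the smallest sampling interval beyond which every non-consensus state diverges almost surely, up to an additive error of one. For a fixed non-consensus state, the sampling intervals that do not give almost sure divergence have total length at most four. Nevertheless, complete graphs of growing size reach almost sure consensus at arbitrarily large sampling intervals.

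## 1 Introduction

In a consensus algorithm, every node moves towards the states reported by its neighbors. For small steps the update matrices are stochastic, and convergence over a random network is decided by connectivity [2], [3]. A sampled-data controller holds its input for a period $\tau$. When $\tau$ is large the update matrices have negative entries, and one must ask which values of $\tau$ still give consensus.

Wu, Meng, Yang, Shi and Johansson [1] studied this question for independent and Markovian links. Their main result asserts that mean-square consensus holds below a critical value of $\tau$ and fails above it. They prove this for independent links, and state it with the proof omitted for Markovian links [1, Theorems 2 and 5]. They also give a sufficient condition for almost sure divergence. In the Markovian case it is restricted to complete graphs, and general graphs are left open.

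For a given $\tau$, mean-square consensus can be tested by the theory of Markov jump linear systems [4], [5]. Such tests do not describe the shape of the set of admissible $\tau$. Lawley, Mattingly and Reed [6] constructed switched linear differential equations whose stability changes arbitrarily often as the switching rate varies. Their matrices can be chosen freely, whereas here only an unweighted graph can be chosen. Almost sure divergence of gossip with repulsive links was studied in [7], which also observes finite-time consensus when nodes copy their neighbors.

For the model of [1], the contributions of this paper are as follows.

- For independent links, a critical interval exists for every moment $r\ge1$ (Theorem 1). For every Markovian link law with memory, there are graphs on which consensus and divergence alternate any prescribed number of times (Theorem 4). In particular, [1, Theorem 5] is false as stated.
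- On every graph with a spanning tree, and in both models, the optimal bound for almost sure divergence lies in $[\tau_\circ,\tau_\circ+1]$, where $\tau_\circ$ depends only on the graph. From a fixed non-consensus state, divergence holds outside a set of sampling intervals of measure at most $4$ (Theorems 2 and 5). This settles the case left open in [1]. The divergence bounds given there are in fact infinite for three or more nodes (Remark 2).
- In both models, almost sure consensus on complete graphs recurs in arbitrarily many separate windows as the graph grows (Theorems 3 and 5).

Section 2 describes the model. Sections 3 and 4 treat independent and Markovian networks, respectively. Section 5 gives examples, and Section 6 concludes.

*Notations:* The all-ones vector is $\mathbf 1$, the coordinate vectors are $\mathbf e_i$, and a prime denotes transposition. For a random variable $Y$, we write $\|Y\|_r=(\mathbb E|Y|^r)^{1/r}$. Subgraphs keep all nodes.

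## 2 Problem Formulation

### 2.1 Sampling and Random Networks

Let $\mathrm G=(\mathrm V,\mathrm E)$ be a directed graph on $N\ge2$ nodes, without loops or multiple arcs. If $(j,i)\in\mathrm E$, we call $j$ a neighbor of $i$. The variable $b_e(k)\in\{0,1\}$ indicates whether arc $e$ is active in period $k$, and the active arcs form the subgraph $\mathrm G_k$.

During period $k$, node $i$ moves with the constant velocity $\sum_j b_{(j,i)}(k)[x_j(k)-x_i(k)]$, where $x(k)$ is the state at time $k\tau$. Thus
$$x(k+1)=W(k)x(k),\qquad W(k)=I-\tau L(k).\tag{1}$$
Here $L(k)=\sum_e b_e(k)L_e$ and $L_{(j,i)}=\mathbf e_i(\mathbf e_i-\mathbf e_j)'$. The Laplacian of a subgraph $H$ is $L_H=\sum_{e\in H}L_e$. We put $\Phi(k,l)=W(k-1)\cdots W(l)$.

The following assumptions will be used.

**(A1)** *$\mathrm G$ has a directed spanning tree.*

**(A2)** *The $b_e(k)$ are i.i.d. Bernoulli variables with mean $q\in(0,1)$.*

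**(A3)** *The processes $b_e(\cdot)$ are independent stationary Markov chains. They move from $1$ to $0$ with probability $p\in(0,1)$ and from $0$ to $1$ with probability $q\in(0,1)$.*

Assumption (A2) is the case $p+q=1$ of (A3). We extend the link processes to negative times and set $\mathcal F_k=\sigma(\mathrm G_t:t\le k)$.

### 2.2 Consensus Metrics

Let $|x|_\circ=\max_i x_i-\min_i x_i$ and $\mathfrak X(k)=|x(k)|_\circ$.

**Definition 1.** Algorithm (1)

1. achieves *$r$th-moment consensus* if $\mathbb E[\mathfrak X(k)^r]\to0$ for every initial state;
2. achieves *almost sure consensus* if $\mathfrak X(k)\to0$ almost surely for every initial state;
3. *diverges exponentially from $x$* if, for $x(0)=x$, almost surely $\liminf_k k^{-1}\log\mathfrak X(k)>0$.

The cases $r=1$ and $r=2$ are consensus in expectation and in mean square.

The function $|\cdot|_\circ$ is a norm on $\mathbb R^N/\mathbb R\mathbf 1$. A matrix $A$ with $A\mathbf 1=\mathbf 1$ acts on this quotient with determinant $\det A$. Its operator norm there, denoted $\|A\|_\circ$, therefore satisfies $\|A\|_\circ^{N-1}\ge|\det A|$.

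## 3 Independent Random Networks

### 3.1 The Moment Consensus Threshold

We first show that the threshold for independent links does not depend on a quadratic Lyapunov function.

**Theorem 1.** *Let (A1) and (A2) hold, and let $r\ge1$. There is $\tau_r\in(0,2]$ such that Algorithm (1) achieves $r$th-moment consensus if and only if $0<\tau<\tau_r$.*

*Proof.* Put $a_\tau(k)=(\mathbb E\|\Phi(k,0)\|_\circ^r)^{1/r}$. Consensus is equivalent to $a_\tau(k)\to0$. By independence $a_\tau$ is submultiplicative, so consensus holds exactly when $a_\tau(k)<1$ for some $k$. The set of such $\tau$ is open.

For $0<\alpha<1$ we have $I-\alpha\tau L=(1-\alpha)I+\alpha(I-\tau L)$. Expand the product of $k$ such factors. Each ordered product of $j$ of the matrices $I-\tau L(t)$ has the law of $\Phi(j,0)$. Minkowski's inequality gives
$$a_{\alpha\tau}(k)\le\sum_{j=0}^k\binom kj\alpha^j(1-\alpha)^{k-j}a_\tau(j).$$
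Hence consensus at $\tau$ implies consensus at $\alpha\tau$.

For $\tau<1/(N-1)$, we have $\mathbb E\mathfrak X(k)\to0$ by [1, Theorem 1]. Also $\mathfrak X(k)\le\mathfrak X(0)$, because the matrices are stochastic. So $r$th-moment consensus holds for these $\tau$. At $\tau=2$, every $\det W(k)$ is an odd integer, and therefore $a_2(k)\ge1$. $\square$

**Remark 1.** The case $r=2$ is the threshold of [1], with its endpoint excluded. Since $a_\tau$ decays geometrically below the threshold, almost sure consensus holds on $(0,\tau_1)\supseteq(0,\tau_2)$.

### 3.2 Almost Sure Consensus/Divergence

Let $\mathscr R$ be the set of $\tau>0$ for which $I-\tau L_H$ is singular for some subgraph $H$. This set is finite and contains $1$. Define
$$\tau_\circ=\max\mathscr R.$$
Thus $1/\tau_\circ$ is the least positive real eigenvalue of any subgraph Laplacian.

**Theorem 2.** *Let (A1) and (A2) hold.*

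*(i) If $\tau>\tau_\circ+1$, or if $\tau\ge3$ is an integer, Algorithm (1) diverges exponentially from every $x\notin\mathbb R\mathbf 1$.*

*(ii) If $\tau=\tau_\circ$, some $x\notin\mathbb R\mathbf 1$ reaches consensus in one step with positive probability.*

*(iii) For each $x\notin\mathbb R\mathbf 1$, Algorithm (1) diverges exponentially from $x$ for all $\tau>0$ outside a set of Lebesgue measure at most $4$.*

*Proof.* We use only three properties of the graph sequence. It is stationary and ergodic. Every subgraph has positive probability. Finally, for some $c>0$,
$$\mathbb P(\mathscr A\mid\mathcal F_{k-1})\ge c\,\mathbb P(\mathscr A)\qquad\text{for all }\mathscr A\in\sigma(\mathrm G_k,\mathrm G_{k+1},\dots).\tag{2}$$

Fix $x\notin\mathbb R\mathbf 1$. By (A1), some arc $(j,i)$ has $x_i\ne x_j$. Let $D$ consist of $i$ and all nodes reachable from $i$. Let $L^D(k)$ be the Laplacian of the active arcs that end in $D$, and put
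$$\delta(\tau)=\mathbb E\log|\det(I-\tau L^D(0))|.$$

Two lemmas are needed. The first uses the idea behind the nonrandom filtration of Furstenberg and Kifer [8].

**Lemma 1.** *If $\tau\notin\mathscr R$ and $\delta(\tau)>0$, Algorithm (1) diverges exponentially from $x$.*

*Proof.* Define the random subspace
$$U=\{y:\ \limsup_k k^{-1}\log|\Phi(k,0)y|_\circ\le0\}.$$
Put $g(y)=\mathbb P(y\in U)$, and let $Z$ be the deterministic subspace $\{y:g(y)=1\}$. Stationarity and (2) give
$$\mathbb P(y\notin U\mid\mathcal F_{k-1})\ge c\,\big[1-g(\Phi(k,0)y)\big].\tag{3}$$
Taking $k=1$ shows that $(I-\tau L_H)Z\subseteq Z$ for every $H$. Equality holds, since $\tau\notin\mathscr R$.

Let $Z_\epsilon$ be the span of $\{y:g(y)>1-\epsilon\}$. A union bound over a basis shows that $g\ge1-N\epsilon$ on $Z_\epsilon$. These subspaces decrease as $\epsilon\downarrow0$, so they are eventually constant, and then equal to $Z$. Thus there is $\epsilon>0$ such that $g(y)>1-\epsilon$ implies $y\in Z$.

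Suppose that $g(x)>0$. By Lévy's zero–one law, the left side of (3) with $y=x$ tends to zero with positive probability. Hence $\Phi(k,0)x\in Z$ for some $k$ and some realization, which gives $x\in Z$.

The subspace $Z$ is invariant under every $L_e$. Since $L_{(j,i)}x=(x_i-x_j)\mathbf e_i$ and $L_{(u,v)}\mathbf e_u=-\mathbf e_v$, it contains $\mathbb R^D=\operatorname{span}\{\mathbf e_v:v\in D\}$. The image of $\mathbb R^D$ in $\mathbb R^N/\mathbb R\mathbf 1$ is invariant under $W(k)$. Whether or not $D=\mathrm V$, the determinant of $W(k)$ on this image is $\det(I-\tau L^D(k))$. Almost surely, no vector of the image grows exponentially. Hadamard's inequality and the ergodic theorem then give $\delta(\tau)\le0$, a contradiction.

So $g(x)=0$. By Oseledets' theorem [9], for a stationary ergodic sequence with finitely many invertible values, the exponential growth rate of each nonzero vector exists almost surely as a limit. The limit for $x$ is therefore positive. $\square$

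**Lemma 2.** *If $H$ has at least one arc, then*
$$\det(I-\tau L_H)=c_H\prod_{l=1}^{m}(\tau-z_l),\qquad m\ge1,\quad|c_H|\ge1,\quad\operatorname{Re}z_l\le\tau_\circ .$$

*Proof.* The polynomial has integer coefficients, and it is nonconstant because $\operatorname{Tr}L_H>0$. Its roots are the reciprocals of the nonzero eigenvalues of $L_H$. It remains to bound their real parts.

Let $B$ be a principal submatrix of $L_H$. By Perron–Frobenius theory, the least real part of its eigenvalues is itself an eigenvalue $\mu(B)\ge0$, and $(B-aI)^{-1}$ is entrywise nonnegative for $a<\mu(B)$. Deleting all arcs that end outside the index set of $B$ shows that $\mu(B)$ is an eigenvalue of a subgraph Laplacian. So either $\mu(B)=0$ or $\mu(B)\ge1/\tau_\circ$.

A nonzero eigenvalue $\lambda$ of $L_H$ belongs to the block $B$ of some strongly connected component of $H$. If $\mu(B)>0$, then $|\lambda|\ge1/\tau_\circ$ and we are done.

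Otherwise the irreducible matrix $B$ has a positive left null vector $\nu$, and $B\mathbf 1=0$. Deleting any index $v$ leaves a matrix $B^v$ with $\mu(B^v)>0$. We use a sign argument known from the theory of $N_0$-matrices [10]. Set $a=1/(2\tau_\circ)$, which is not an eigenvalue of $B$, and let $y=(aI-B)^{-1}\mathbf e_v$. The rows other than $v$ give
$$(y_u)_{u\ne v}=y_v\,(B^v-aI)^{-1}(-B_{uv})_{u\ne v}.$$
Thus every entry of $y$ is a nonnegative multiple of $y_v$. Since $a\nu'y=\nu_v>0$, we get $y\ge0$.

Consequently $a(aI-B)^{-1}$ is a stochastic matrix. Its eigenvalue $a/(a-\lambda)$ has modulus at most one, which means that $\operatorname{Re}(1/\lambda)\le1/(2a)=\tau_\circ$. $\square$

*Proof of (i):* If $\tau>\tau_\circ+1$, Lemma 2 gives $|\det(I-\tau L_H)|>1$ for every $H$ with an arc. If $\tau\ge3$ is an integer, every determinant is an integer congruent to $1$ modulo $\tau$, and a single arc gives modulus $\tau-1\ge2$. In both cases $\tau\notin\mathscr R$ and $\delta(\tau)>0$, so Lemma 1 applies.

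*Proof of (ii):* Start from a null vector of a singular matrix $I-\tau_\circ L_H$. It is not a multiple of $\mathbf 1$, and $\mathbb P(\mathrm G_0=H)>0$.

*Proof of (iii):* This is a weighted form of Pólya's bound for sublevel sets of monic polynomials. By Lemma 2,
$$\delta(\tau)\ge\sum_l\alpha_l\log|\tau-z_l|,$$
where the sum is finite and nonempty and all $\alpha_l>0$. Let $K$ be the compact set of real $\tau$ at which this sum is at most zero.

We use two facts about logarithmic capacity [11, Theorems 5.3.2 and 3.3.4]. A compact set $K\subset\mathbb R$ has measure at most $4\operatorname{cap}K$. If $\operatorname{cap}K>0$, there is a probability measure $\nu$ on $K$ such that $\int\log|\tau-z|\,d\nu(\tau)\ge\log\operatorname{cap}K$ for every $z\in\mathbb C$.

Integrating the sum against $\nu$ gives $\operatorname{cap}K\le1$. Hence $K\cup\mathscr R$ has measure at most $4$, and Lemma 1 applies outside it. $\square$

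**Remark 2.** By (i) and (ii), the least bound above which every non-consensus state diverges almost surely lies in $[\tau_\circ,\tau_\circ+1]$. For two nodes and one arc, $\tau_\circ=1$ and divergence holds exactly when $\tau>2$. So the constant $1$ cannot be lowered, and the constant $4$ cannot be lowered below $2$.

The bounds in [1, Theorems 3(ii) and 6(ii)] require $\tau L_H'JL_H-JL_H-L_H'J$ to be positive semidefinite for every $H$, where $J=I-\mathbf 1\mathbf 1'/N$. For a single arc $(j,i)$, the associated quadratic form is
$$\tau(1-1/N)(x_i-x_j)^2-2(x_i-x_j)(x_i-\mathbf 1'x/N).$$
When $N\ge3$ the two linear forms that appear here are independent. The expression then takes negative values for every $\tau$, so that requirement is never met.

The exceptional set in (iii) can contain many separate windows of consensus.

**Theorem 3.** *Let (A2) hold, let $n\ge3$ be an integer, and let $\mathrm G$ be complete with $N\ge4n-4$. Put*
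$$\sigma_n=\tfrac12\big(n+\sqrt{n^2-4}\big)\in(n-1,n).$$
*At $\tau=\sigma_n$, Algorithm (1) almost surely reaches consensus in finite time. It achieves almost sure consensus for all $\tau$ in an open interval around $\sigma_n$.*

*Proof.* For $\tau=\sigma_n$ we have $1-n\tau=-\tau^2$ and $1-(n-1)\tau=\tau(1-\tau)$.

**Step 1.** Select one hub $h$, $n-2$ leaves and $n$ anchors. Consider four consecutive periods in which only the following arcs are active.

1. The hub hears all leaves and one anchor, and each leaf hears the hub.
2. The hub hears $n-1$ anchors, and each leaf hears all $n$ anchors.
3. Each leaf hears one anchor.
4. The first period is repeated.

Only the hub and the leaves move. They undergo an affine map whose constant term depends only on the anchors. Its linear part is $P=P_1P_3P_2P_1$, where $P_1$ is symmetric and $P_2,P_3$ are diagonal. Hence $P$ is symmetric.

Starting from $\mathbf e_h$, the pair (hub value, common leaf value) evolves as
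$$(1,0)\mapsto\big(\tau(1-\tau),\tau\big)\mapsto\big(\tau^2(1-\tau)^2,-\tau^3\big)\mapsto\big(\tau^2(1-\tau)^2,-\tau^3(1-\tau)\big)\mapsto(0,0).$$
The last step uses $(1-\tau)^2=(n-2)\tau$. Thus $P\mathbf e_h=0$, and by symmetry $\mathbf e_h'P=0$.

**Step 2.** Fix the anchors and leaves, and run the same four periods with $2n-2$ other nodes as successive hubs. Since $\mathbf e_h'P=0$, the final value of each hub depends only on the anchors. These $2n-2$ nodes therefore agree.

Now use them as the anchors and leaves, and take each remaining node in turn as the hub. Subtracting the common value and using $P\mathbf e_h=0$, we see that the hub and the leaves end at that value. This gives a sequence of $4N$ subgraphs for which $\|\Phi(4N,0)\|_\circ=0$. It has positive probability, so by (2) it eventually occurs almost surely.

**Step 3.** As $\tau\to\sigma_n$, the finite sum $\mathbb E\log\|\Phi(4N,0)\|_\circ$ tends to $-\infty$. Wherever it is negative, the law of large numbers for consecutive blocks of length $4N$ gives $\|\Phi(k,0)\|_\circ\to0$ almost surely. $\square$

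On this graph, consensus at $\sigma_3,\dots,\sigma_n$ alternates with divergence at $3,\dots,n$.

## 4 Markovian Random Networks

Under (A3), write $\pi=q/(p+q)$ for the probability that an arc is active, and put $\theta=1-p-q$.

### 4.1 Failure of the Moment Consensus Threshold

The proof of Theorem 1 used the fact that skipping periods does not change the law of the graph sequence. With any amount of memory, the conclusion itself fails.

**Theorem 4.** *Let (A3) hold with $p+q\ne1$. Let $r\ge1$, and let $\mathscr C,\mathscr D$ be disjoint finite subsets of $(1,2)$. For every sufficiently large integer $d$, there is a graph satisfying (A1), with maximum in-degree $d$, on which the following hold for $\tau=s/(\pi d)$.*

*(i) If $s\in\mathscr C$, Algorithm (1) achieves $r$th-moment consensus and almost sure consensus.*

*(ii) If $s\in\mathscr D$, then $\mathbb E\mathfrak X(k)\to\infty$ for some initial state.*

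*Proof.* The graph is a ring of amplifiers and filters. The filters use link memory to distinguish sampling intervals: they transmit a signal for $s\in\mathscr D$ and block it for $s\in\mathscr C$. We first analyze the two elementary components.

A *switch* consists of two nodes $u,w$ that are neighbors of each other, each having one further neighbor outside the switch. For $\tau<1/2$, their rows of $W(k)$ are probability vectors. As in the usual duality for voter models, define a *backward walk* that moves from $(i,k)$ to $(j,k-1)$ with probability $W(k-1)_{ij}$. Let $f(\tau)$ be the probability, averaged over the links, that a walk started at $u$ leaves the switch through $w$.

**Lemma 3.** *With $\kappa=\theta/(1-\theta)$, as $\tau\to0$,*
$$f(\tau)=\tfrac13+\tfrac19\pi(1-\pi)\kappa^2\tau^2+O(\tau^3).$$

*Proof.* Let arc 1 enter $u$ from outside, let arcs 2 and 3 be $(w,u)$ and $(u,w)$, and let arc 4 enter $w$ from outside. Their joint chain is reversible. Call its transition operator $\Pi$.

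Let $\psi_i(b)$ be the probability of leaving through $w$ from $(i,k)$, given $b(k)=b$. Conditioning on one backward step gives $\psi_i=\Pi(\psi_i+\tau R_i)$, where
$$R_u=-b_1\psi_u+b_2(\psi_w-\psi_u),\qquad R_w=b_3(\psi_u-\psi_w)+b_4(1-\psi_w).$$
We have $\mathbb E\psi_u=f$ and, by symmetry, $\mathbb E\psi_w=1-f$.

Put $\xi_e=b_e-\pi$. The products $\xi_S=\prod_{e\in S}\xi_e$ form an orthogonal eigenbasis of $\Pi$, with eigenvalues $\theta^{|S|}$. Therefore
$$\mathbb ER_i=0,\qquad \mathbb E[\xi_S\psi_i]=\frac{\tau\theta^{|S|}}{1-\theta^{|S|}}\,\mathbb E[\xi_SR_i]\quad(S\ne\emptyset).\tag{4}$$
Written out, $\mathbb ER_u=0$ is
$$\pi(1-3f)+\mathbb E[\xi_2\psi_w]-\mathbb E[(\xi_1+\xi_2)\psi_u]=0.\tag{5}$$

Since $|R_i|\le2$, equation (4) shows that each $\psi_i$ is within $O(\tau)$ of its mean. Then (5) gives $f=1/3+O(\tau)$. Substituting these facts into (4) yields
$$\psi_u=f+\frac{\tau\kappa}3(\xi_2-\xi_1)+O(\tau^2),\qquad\psi_w=1-f+\frac{\tau\kappa}3(\xi_4-\xi_3)+O(\tau^2).$$
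Now (5) improves to $f=1/3+O(\tau^2)$, and hence
$$R_u=\frac{b_2-b_1}3-\frac{\tau\kappa}3(b_1+b_2)(\xi_2-\xi_1)+\frac{\tau\kappa}3b_2(\xi_4-\xi_3)+O(\tau^2).$$
The first two terms change sign when arcs 1 and 2 are exchanged. The third has mean zero given $b_1,b_2$. So $\mathbb E[(\xi_1+\xi_2)R_u]=O(\tau^2)$, and by (4) the last term of (5) is $O(\tau^3)$. Finally,
$$\mathbb E[\xi_2\psi_w]=\tau\kappa\,\mathbb E[\xi_2R_w]=\tfrac13\tau^2\kappa^2\pi^2(1-\pi)+O(\tau^3).$$
Inserting this in (5) proves the lemma. $\square$

**Lemma 4.** *Fix $s\in(1,2)$ and let $\tau=s/(\pi d)$. For a node with $d$ neighbors, let $\ell(k)$ count its active incoming arcs, and put $\omega(k)=1-\tau\ell(k)$. There are $C$ and $\rho<1$ such that, for all large $d$ and all $t\ge0$,*
$$\|\omega(1)\cdots\omega(t)\|_r\le C\rho^t.$$
*Moreover, for all large $d$,*
$$\Lambda:=\sum_{t\ge0}(-1)^t\,\mathbb E[\tau\ell(0)\,\omega(1)\cdots\omega(t)]>1.$$

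*Proof.* Always $|\omega(k)|\le2/\pi$. Given the links at time $0$, the variable $\ell(k)/d$ has mean within $|\theta|^k$ of $\pi$ and variance at most $1/d$. Thus, for fixed $t$,
$$\limsup_{d\to\infty}\ \max_b\ \mathbb E\big[|\omega(1)\cdots\omega(t)|^r\mid b(0)=b\big]\le\prod_{k=1}^t\big(s-1+2|\theta|^k/\pi\big)^r.$$
The right side is below $1/2$ for some $t$. Iterating with the Markov property proves the first assertion. Dominated convergence then gives
$$\Lambda\longrightarrow\sum_{t\ge0}s(s-1)^t=\frac{s}{2-s}>1.\qquad\square$$

Since $\theta\ne0$, we can take $d$ so large that three conditions hold for all $s\in\mathscr C\cup\mathscr D$: we have $\tau<1/2$, Lemma 4 applies, and the numbers $f_s=f(s/(\pi d))$ are distinct. Choose $\eta>0$ so that these numbers are more than $2\eta$ apart.

The construction has parameters $n$, $m=\lceil\sqrt n\rceil$ and $M$. Below, the positive constants $c,C,C_1$ and $\rho<1$ may change from line to line. They do not depend on these parameters or on time. The rest of the proof has six steps.

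**Step 1: The graph.** Take a root $o$ with no neighbors, and $2M$ *junctions* arranged in a cycle. Each junction $v$ is joined to the next junction $v'$ by a *cell*. We count $v'$, but not $v$, as part of this cell. The two neighbors of $v'$ are $o$ and the *last node* of the cell. The cells alternate between two types.

- A *filter* has switches $(u_{ij},w_{ij})$ for $0\le j\le i<n$. The outside neighbor of $u_{ij}$ is $u_{i+1,j}$, and that of $w_{ij}$ is $u_{i+1,j+1}$. The symbol $u_{nj}$ stands for $v$ if $|j/n-f_s|\le\eta$ for some $s\in\mathscr D$, and for $o$ otherwise. The last node is $u_{00}$.
- An *amplifier* has layers $0,\dots,m$. Layer $m$ consists of the last node, and every other layer has $d$ nodes. Each node of layer $0$ has the single neighbor $v$. Each node of a later layer has the whole preceding layer as its neighbors.

Every node is reachable from $o$, so (A1) holds. The root never moves, and we may assume $x_o=0$.

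For a cell from $v$ to $v'$, define
$$h(k,l)=\sum\ \prod_{t=l}^{k-1}W(t)_{y_{t+1}y_t},$$
where the sum runs over sequences with $y_l=v$, $y_k=v'$ and $y_{l+1},\dots,y_k$ in the cell. Then
$$x_{v'}(k)=\sum_{l=0}^{k-1}h(k,l)x_v(l)+\zeta(k),\tag{6}$$
where $\zeta$ is the response to the initial values inside the cell.

Define $g(k,l)$ in the same way, but allow the sequence to wait at $v$ before entering the cell. A sequence that leaves the cell must go around the ring to return. Hence
$$\Phi(k,l)_{v'v}=g(k,l)\qquad\text{whenever }k-l\le2M.\tag{7}$$
We abbreviate $h(T)=h(T,0)$ and $g(T)=g(T,0)$. Their laws do not depend on $M$.

**Step 2: The gain of a filter.** Here $h(k,l)\in[0,1]$ is the probability, given the links, that the backward walk from $(v',k)$ first reaches $v$ at time $l$.

By symmetry, the walk leaves $v'$ towards $u_{00}$ with averaged probability $1/2$. It then crosses $n$ switches and never returns to one that it has left. It enters each switch at the $u$ node, at a time independent of that switch's four links. Each crossing therefore increases the index $j$ with probability $f_s$, independently of the earlier crossings. The final index is binomial, and Hoeffding's inequality gives
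$$\sum_T\mathbb Eh(T)\le e^{-2\eta^2n}\quad(s\in\mathscr C),\qquad\sum_T\mathbb Eh(T)\ge\tfrac12-e^{-2\eta^2n}\quad(s\in\mathscr D).$$

At each step, the walk leaves its current switch or junction with conditional probability at least $\tau\min(q,1-p)$. Its crossing time is dominated by a sum of $n+1$ independent geometric variables, so $\mathbb Eh(T)\le C^n\rho^T$. For a suitable $C_1$, it follows that $\sum_{T>C_1n}(\mathbb Eh(T))^{1/r}\le e^{-n}$. Since $g\ge h$, we obtain for large $n$
$$\sum_T(\mathbb Eh(T))^{1/r}\le Ce^{-cn}\quad(s\in\mathscr C),\qquad\max_{T\le C_1n}\mathbb Eg(T)\ge\frac cn\quad(s\in\mathscr D).\tag{8}$$

**Step 3: The gain of an amplifier.** Each term of $h$ or $g$ is a product of independent factors, one for each node visited. A node $i$ that is entered through arc $e$ in period $t$, and is occupied for $t'$ further periods, contributes
$$\tau b_e(t)\,W(t+1)_{ii}\cdots W(t+t')_{ii}.$$
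The $r$-norm of this factor is at most $C\rho^{t'}$. For in-degree $d$, this is Lemma 4. For in-degree one or two, $W(t)_{ii}$ lies in $[0,1]$, and it is at most $1-\tau$ with conditional probability at least $\min(q,1-p)$. The same bound covers the initial wait at $v$.

Summing over the $d^m$ routes and over the waiting times gives
$$\|h(T)\|_r+\|g(T)\|_r\le C^m\rho^T.$$
By independence and stationarity, the alternating sum of the means factorizes:
$$\Big|\sum_T(-1)^T\,\mathbb Eg(T)\Big|=c_0\Lambda^m.$$
Here $c_0$ is the modulus of a product of three alternating series, contributed by $v$, layer $0$ and $v'$. The terms of each series decrease strictly to zero in modulus, so $c_0>0$. Discarding the tail $T>C_1m$, we get for large $m$
$$\sum_T\|h(T)\|_r\le C^m,\qquad\max_{T\le C_1m}|\mathbb Eg(T)|\ge\frac{c\Lambda^m}m.\tag{9}$$

**Step 4: Conditioning on the past.** Given $\mathcal F_{l-1}$, the links remain independent. The conditional law of $(b_e(t))_{t\ge l+j}$ has a density between $\exp(-C|\theta|^j)$ and $\exp(C|\theta|^j)$ with respect to its stationary law.

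In an amplifier, the arcs ending in layer $j$ affect $h(l+T,l)$ and $g(l+T,l)$ only from period $l+j$ on. There are at most $d^2$ such arcs, and four further arcs end at the two junctions. Since $\sum_j|\theta|^j<\infty$, the joint density of all relevant variables lies between $c$ and $C$.

In a filter, all terms of $h$ and $g$ are nonnegative, so we can argue term by term. Each term involves one switch in each row $i$, and it does so only from period $l+n-1-i$ on. The joint density again lies between $c$ and $C$.

Consequently, for both types of cell,
$$\mathbb E\big[|h(l+T,l)|^r\mid\mathcal F_{l-1}\big]\le\gamma(T)^r,\qquad\mathbb E\big[|g(l+T,l)|\mid\mathcal F_{l-1}\big]\ge c\,|\mathbb Eg(T)|.\tag{10}$$
Here $\gamma(T)=C\|h(T)\|_r$ for an amplifier. For a filter, $\gamma(T)=C(\mathbb Eh(T))^{1/r}$, because $h^r\le h$.

**Step 5: Consensus for $s\in\mathscr C$.** We use a small-gain argument. The variable $x_v(l)$ is $\mathcal F_{l-1}$-measurable, so (6) and (10) give
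$$\sum_{k\le K}\|x_{v'}(k)\|_r\le\Big(\sum_T\gamma(T)\Big)\sum_{k\le K}\|x_v(k)\|_r+\sum_{k\ge0}\|\zeta(k)\|_r.$$
The last sum is finite, because the geometric bounds of Steps 2 and 3 also apply to sequences that start inside the cell.

By (8) and (9), the product of the gains $\sum_T\gamma(T)$ of one filter and one amplifier is at most $C^{m+1}e^{-cn}$. This is below one for large $n$. Going around the ring and letting $K\to\infty$ shows that $\sum_k\|x_v(k)\|_r<\infty$ at every junction.

Every other node in a cell satisfies an equation like (6), again with a geometrically decaying kernel. Thus $\sum_k\|\mathfrak X(k)\|_r<\infty$. This proves both assertions of (i), for every $M$.

**Step 6: Divergence for $s\in\mathscr D$.** Let $e=(o,v)$ and $T\le2M$. Fix every link variable except $b_e(k)$. Changing $b_e(k)$ from $0$ to $1$ changes $x(k+1)$ by $-\tau x_v(k)\mathbf e_v$. By (7), it changes $x_{v'}(k+1+T)$ by
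$$-\tau\,x_v(k)\,g(k+1+T,k+1).$$
This quantity is a function of the fixed variables. Given those variables, $b_e(k)$ takes each value with probability at least $c$. The triangle inequality and (10) yield
$$\mathbb E|x_{v'}(k+1+T)|\ge c\,\mathbb E\big|x_v(k)\,g(k+1+T,k+1)\big|\ge c\,|\mathbb Eg(T)|\,\mathbb E|x_v(k)|.$$

Choose for each cell the maximizing $T$ in (8) or (9). One filter and one amplifier then multiply this lower bound by at least $c\Lambda^m/(nm)$, which exceeds $2$ for large $n$.

Fix $n$ large enough for all $s\in\mathscr C\cup\mathscr D$, and then fix $M$ so that $2M$ exceeds all the chosen times. Going around the ring gives a $K\ge1$ such that
$$\mathbb E|x_v(k+K)|\ge2\,\mathbb E|x_v(k)|\qquad\text{for all }k\ge0.$$
Take $x(0)=\mathbf e_v$. Then $\mathbb E|x_v(k)|>0$ for every $k$, since all links may stay inactive until time $k$. Hence $\mathbb E\mathfrak X(k)\ge\mathbb E|x_v(k)|\to\infty$. $\square$

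Theorem 1 and Theorem 4, with $\mathscr C$ and $\mathscr D$ interlaced, give the exact scope of the threshold phenomenon.

**Corollary 1.** *Let (A3) hold and let $r\ge1$. The sampling intervals that give $r$th-moment consensus form an interval on every graph satisfying (A1) if and only if $p+q=1$. If $p+q\ne1$, the number of connected components of this set is unbounded over such graphs.*

### 4.2 Almost Sure Consensus/Divergence

The almost sure results of Section 3 survive link memory.

**Theorem 5.** *Theorems 2 and 3 hold with (A3) in place of (A2). Theorem 2(i), Theorem 2(iii) and Theorem 3 also hold when the link chains start at time $0$ from an arbitrary distribution.*

*Proof.* Under (A3), $(\mathrm G_k)$ is a stationary finite Markov chain whose transition probabilities are all positive. It is therefore ergodic, and it gives positive probability to every finite sequence of subgraphs. It satisfies (2) with $c$ equal to its least transition probability. Its consecutive blocks of length $4N$ form an irreducible chain and obey the law of large numbers. The earlier proofs used nothing else.

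For any other initial distribution, the law of $(\mathrm G_k)_{k\ge0}$ is absolutely continuous with respect to the stationary law. Almost sure statements are therefore preserved. $\square$

In particular, although the moment consensus set can have many components, its total length is always at most $4$.

## 5 Examples

The following conclusions hold in both network models.

### 5.1 Acyclic and Small Graphs

If $\mathrm G$ is acyclic and satisfies (A1), all subgraph Laplacians have integer eigenvalues. Hence $\tau_\circ=1$, and every non-consensus state diverges for $\tau>2$.

The four-node example of [1] has arcs $(1,2),(2,3),(3,2),(3,4)$. The nonzero eigenvalues of its subgraph Laplacians are $1$, $2$ and $(3\pm\sqrt5)/2$. Thus $\tau_\circ=(3+\sqrt5)/2$, and every non-consensus state diverges for $\tau>3.62$.

### 5.2 Complete Graphs

By the matrix-forest theorem [12], the coefficient of $(-\tau)^k$ in $\det(I-\tau L_H)$ is the number $F_k$ of acyclic $k$-arc subgraphs of $H$ with all in-degrees at most one. In the notation of Lemma 2, this gives $\sum_l\operatorname{Re}z_l=F_{m-1}/F_m$. All terms of the sum are positive and $F_{m-1}\le N^N$. Hence $\tau_\circ\le N^N$ on every graph.

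In a complete graph with $N\ge3$, label the nodes $0,\dots,N-1$. Let $H$ give each $i\ge1$ the neighbors $i-1$ and all $j>i$. Its only spanning tree is the increasing path, so $m=N-1$ and $F_m=1$. Letting each $i\in\{1,\dots,N-2\}$ choose a larger neighbor shows that $F_{m-1}\ge(N-2)!$. Lemma 2 now gives
$$\frac{(N-2)!}{N-1}\le\tau_\circ\le N^N.$$
On the complete graph, the optimal bound for divergence from every non-consensus state is therefore $N^{(1+o(1))N}$.

## 6 Conclusions

For every moment $r\ge1$, a critical sampling interval exists on all graphs with a spanning tree exactly when the links are memoryless. Almost sure divergence obeys the same bounds with or without memory. The table collects the results under (A1).

| | Independent links | Markovian links, $p+q\ne1$ |
|---|---|---|
| $r$th-moment consensus, $r\ge1$ | exactly for $\tau<\tau_r$ | arbitrarily many windows on suitable graphs |
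| Almost sure consensus | arbitrarily many windows on large complete graphs | the same |
| Almost sure divergence from every non-consensus state | for $\tau>\tau_\circ+1$, but not at $\tau_\circ$ | the same |
| Almost sure divergence from a fixed non-consensus state | outside a set of measure at most $4$ | the same |

Two questions remain open. The best constant in the last row lies between $2$ and $4$, and we have not determined it. The graphs in Theorem 4 are large, and we do not know the size of the smallest counterexample.
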